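# THE DISCRETE MAXIMUM PRINCIPLE WITH CONVEXITY ONLY ALONG THE OPTIMAL TRAJECTORY AND NEARLY ACYCLIC LEVEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum principle for constrained, finite-dimensional, fixed-time discrete control problems is proved for velocity sets that are convex only along the optimal trajectory. We assume compact control sets, continuous dynamics that are smooth in the state, and a common state Jacobian for all controls that give the optimal velocity. The level sets of the velocity map must be acyclic in degrees below the corank $d$ of the equality constraints, apart from exceptional sets whose permissible size is sharp. For semialgebraic velocity maps this condition is needed at no more than $d$ stages. These results follow from a multiplier rule that contains Magnanti's generalized maximum principle.

## Introduction

A maximum principle in discrete time requires some convexity of the sets of admissible velocities. The principle itself, however, involves these sets only at the states of the optimal trajectory, and one may ask whether convexity is needed anywhere else. If the initial state is fixed and the other states are unconstrained, it is well known that it is not, because the controls can be varied one stage at a time (see [16] for refinements). Constraints force several stages to be varied together. The later controls then act at perturbed states, and the standard theorems assume convexity there as well.

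Thus Halkin [9], Holtzman [11], Canon, Cullum and Polak [4] and Magnanti [15] assume convexity, or directional convexity, at every state. The smooth-convex principle of Ioffe and Tihomirov [13] assumes it throughout a neighborhood. Later work reduced the smoothness in multiplier rules to differentiability at a point [10], [1]. Convexity has also been replaced by the existence of a continuous, or continuously approximable, family of variations, as in Michel's condition [17], Boltyanskii's tents [2] and Sussmann's generalized differentials [21]. Tamminen [22] uses a generalized convexity condition of a global kind. Without such assumptions one has variational inequalities or approximate maximum principles [14], [18].

We show that convexity away from the optimal trajectory can be exchanged for a topological condition on the trajectory itself. Let $d$ be the corank of the equality constraints with respect to the states. If the initial constraints have independent gradients, $d$ is at most the number of terminal equations. Suppose that the control sets are compact, that the dynamics are continuous and smooth in the state, and that all controls giving the optimal velocity have the same state Jacobian. Then:

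- Convexity along the optimal trajectory suffices if the sets of controls giving a common velocity are acyclic in degrees below $d$, outside small exceptional sets (Corollary 1.1). For $d=0$ this is no restriction.
- For semialgebraic velocity maps, $d$ can be replaced at each stage by the number of directions that the linearized system cannot control without that stage (Corollary 1.2).
- No degree below $d$ can be omitted, and the exceptional sets cannot be enlarged from measure zero to finite measure, even for polynomial data (Section IV).

The underlying multiplier rule, Theorem 1, contains Theorems 1 and 1A of [15]. It also covers cases that cannot follow from any condition on the dynamics that is independent of the terminal constraints, such as convexity or the existence of a tent (Remark 5).

Unlike [15], we use an argument of fixed-point type. Its two tools, Lemmas 1 and 2, are known in substance, and we prove them only to have the exact forms required. The first is a coincidence principle in the tradition of Eilenberg and Montgomery [6], [8]. The second is a version of Sklyarenko's extension [20] of the Vietoris–Begle theorem. Fibres that are acyclic in all degrees were recently used by Roubal [19] to prove covering theorems for generalized equations.

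We now fix notation. Superscripts denote components, and juxtaposition of vectors denotes the inner product. For a convex set $D$, $\operatorname{ri}D$ and $\partial D$ are its relative interior and relative boundary. $\mathcal H^a$ is $a$-dimensional Hausdorff measure, so an $\mathcal H^0$-null set is empty. A map is *proper* if it is continuous and preimages of compact sets are compact. We write $\check H^j$ and $\tilde H^j$ for Čech cohomology and reduced Čech cohomology over one arbitrary fixed field. The facts on cohomology that we use are in [3, Chapters II and IV].

Let $D$ be a compact convex set of dimension $k$ and let $\Gamma$ be a compact metric space. A continuous map $\pi:\Gamma\to D$ is *essential* if
$$\pi^*:\check H^k(D,\partial D)\to\check H^k(\Gamma,\pi^{-1}\partial D)$$
is not zero. For $k=0$ this says that $\Gamma\ne\emptyset$. A proper map with a larger range is *essential over $D$* if its restriction $\pi^{-1}D\to D$ is essential.

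**Lemma 1:** (a) Identity maps and finite products of essential maps are essential.

(b) If $\pi:\Gamma\to D$ is essential and $a:\Gamma\to D$ is continuous, then $a(\gamma)=\pi(\gamma)$ for some $\gamma$.

**Proof:** Part (a) follows from the Künneth formula. In (b) we may take $k\ge1$, $D\subset\mathbb R^k$ and $0\in\operatorname{int}D$. Suppose that $a\neq\pi$ everywhere. For $0\le\tau<1$ the values of $\tau a$ are interior to $D$. By compactness there is a $\delta>0$ such that $|\pi-a|\ge\delta$ on $\Gamma$ and $|\pi-\tau a|\ge\delta$ on $\pi^{-1}\partial D$ for all $\tau\in[0,1]$. We may assume that the open $\delta$-ball about $0$ lies in $D$.

Let $c:\mathbb R^k\to S^k$ collapse the complement of that ball to a point $*$. Then $c\circ(\pi-\tau a)$ is a homotopy of maps $(\Gamma,\pi^{-1}\partial D)\to(S^k,*)$ from $c\circ\pi$ to a constant. Since $c:(D,\partial D)\to(S^k,*)$ induces an isomorphism in degree $k$, $\pi$ is not essential. ∎

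**Lemma 2:** Let $\Gamma$ and $D$ be as above, with $\dim D=k$, and let $\pi:\Gamma\to D$ be continuous and onto. Suppose that for $0\le j<k$ the set
$$M_j=\{y\in\operatorname{ri}D:\tilde H^j(\pi^{-1}y)\ne0\}$$
is $\mathcal H^{k-j-1}$-null. Then $\pi$ is essential.

**Proof:** We may take $k\ge1$. Put $O=\operatorname{ri}D$. In terms of cohomology with compact supports, we must show that $\pi^*:H^k_c(O)\to H^k_c(\pi^{-1}O)$ is injective.

Let $\mathcal R^j$ be the $j$th direct image of the constant sheaf under the proper map $\pi^{-1}O\to O$. Its stalk at $y$ is $\check H^j(\pi^{-1}y)$. Since $\pi$ is onto, the constant sheaf on $O$ embeds in $\mathcal R^0$. Let $\mathcal S^0$ be the quotient, and put $\mathcal S^j=\mathcal R^j$ for $j\ge1$. The stalks of $\mathcal S^j$ vanish off $M_j$. We claim that
$$H_c^{k-j-1}(O;\mathcal S^j)=0\qquad(0\le j<k).\tag{1}$$

Every germ of $\mathcal S^j$ comes from a section over a relatively compact open subset of $O$ that extends to a neighborhood of the closure of that subset. The subsheaf generated by finitely many such sections vanishes off a compact set $X\subset M_j$, and $\mathcal S^j$ is the directed union of these subsheaves. By Szpilrajn's theorem [12, Chapter VII], $\mathcal H^{k-j-1}(X)=0$ implies that $X$ has covering dimension less than $k-j-1$. So each of these subsheaves has zero cohomology in that degree. Cohomology with compact supports commutes with direct limits, and (1) follows.

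By (1) with $j=0$, the map $H^k_c(O)\to H^k_c(O;\mathcal R^0)$ is injective. In the Leray spectral sequence $E_2^{i,j}=H^i_c(O;\mathcal R^j)$, the differentials arriving at position $(k,0)$ start at the positions $(k-j-1,j)$ with $j\ge1$. These terms vanish by (1). Hence the edge map $H^k_c(O;\mathcal R^0)\to H^k_c(\pi^{-1}O)$ is also injective. The composite of the two maps is $\pi^*$. ∎

Lemma 2 suggests our topological condition. Let $\pi$ be a proper map of a metric space onto a convex set $\Sigma$ of dimension $\nu$. We say that $\pi$ is *nearly acyclic below degree $k$* at $y^*\in\Sigma$, or **satisfies NA($k$)** there, if $y^*$ has a neighborhood $W$ such that
$$\mathcal H^{\nu-j-1}\{y\in W\cap\operatorname{ri}\Sigma:\ \tilde H^j(\pi^{-1}y)\neq0\}=0\qquad\text{for }0\le j<\min(k,\nu).\tag{2}$$
NA(0) is no condition. NA(1) asks that the fibres near $y^*$ be connected outside an $\mathcal H^{\nu-1}$-null set. A map with contractible fibres, and in particular a one-to-one map, satisfies NA($k$) for all $k$.

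Finally, we call $\pi$ *eventually essential over $D$* if it is essential over $D/l$ for all large integers $l$.

**Remark 1:** Let $\Sigma\subset\mathbb R^\nu$ have nonempty interior and contain $0$, and let $\pi$ satisfy NA($\kappa$) at $0$. Let $D$ be a compact convex set of dimension $k\le\kappa$, parallel to the $k$-dimensional subspace $Y$. Then $\pi$ is eventually essential over $D+w$ for almost every $w\in Y^\perp$ with $D+w\subset\operatorname{int}\Sigma$. (If $Y^\perp=\{0\}$, this means for $w=0$.)

To see this, let $M$ be the set in (2) for some $j<k$. Then $M'=\bigcup_{l\ge1}lM$ is $\mathcal H^{\nu-j-1}$-null. Eilenberg's inequality [7, 2.10.25] gives
$$\int^*_{Y^\perp}\mathcal H^{k-j-1}\big(M'\cap(w+Y)\big)\,dw\le\text{const}\cdot\mathcal H^{\nu-j-1}(M')=0 .$$
For large $l$ the set $(D+w)/l$ lies in $W\cap\operatorname{int}\Sigma$. So for almost every $w$, Lemma 2 applies to it.

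## I. Problem Statement

Let $\Omega_0,\dots,\Omega_{T-1}$ be subsets of a Euclidean space.

**Problem:** Find states $x_0,\dots,x_T\in\mathbb R^n$ and controls $u_t\in\Omega_t$ that solve
$$
\begin{aligned}
\max\ &g_0(x_T)\\
\text{subject to }\ &h(x_0)=0,\qquad g(x_T)=0,\\
&x_{t+1}-x_t=f_t(x_t,u_t)\quad(t=0,\dots,T-1),\\
&q_t(x_t)\le0\quad(t=0,\dots,T).
\end{aligned}\tag{P}
$$
Here $h$, $g$ and $q_t$ are vector valued, and $g$ has $m$ components.

Let $(\bar x_t)$, $(\bar u_t)$ be a solution. The *discrete maximum principle* holds if there are a scalar $\beta_0\ge0$ and vectors $\alpha$, $\beta$, $\mu_t\ge0$, $p_0,\dots,p_T$, not all zero, with the following properties.

1) Hamiltonian maximization: $\ p_{t+1}f_t(\bar x_t,\bar u_t)\ge p_{t+1}f_t(\bar x_t,u)$ for all $u\in\Omega_t$ and $t<T$.

2) Adjoint equations: $\ p_t-p_{t+1}=p_{t+1}\nabla_xf_t(\bar x_t,\bar u_t)-\mu_t\nabla q_t(\bar x_t)$ for $t<T$.

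3) Transversality: $\ p_0=\alpha\nabla h(\bar x_0)$ and $p_T=\beta_0\nabla g_0(\bar x_T)+\beta\nabla g(\bar x_T)-\mu_T\nabla q_T(\bar x_T)$.

4) Complementary slackness: $\ \mu_tq_t(\bar x_t)=0$ for all $t$.

Let $\mathcal P$ be the linear space of solutions $(\alpha,\beta,p_0,\dots,p_T)$ of 2) and 3) with $\beta_0=0$ and all $\mu_t=0$. Put $d=\dim\mathcal P$. If the rows of $\nabla h(\bar x_0)$ are independent, then $\beta$ determines the solution, and so $d\le m$.

Our hypotheses are these.

**H1)** The functions $g_0$, $g$, $h$, $q_t$ and $f_t(\cdot,\bar u_t)$ are differentiable at the corresponding optimal states, and $g$ and $h$ are continuous near them.

**H2)** Each stage $t$ is of one of two types.

*Type I.* The set $f_t(x,\Omega_t)$ is convex for all $x$ near $\bar x_t$, and each $f_t(\cdot,u)$ is continuous near $\bar x_t$.

*Type II.* The single set $f_t(\bar x_t,\Omega_t)$ is convex, $\Omega_t$ is compact, and $f_t$ is continuous in $(x,u)$ for $x$ near $\bar x_t$. Moreover, with
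$$Z_t=\{u\in\Omega_t:f_t(\bar x_t,u)=f_t(\bar x_t,\bar u_t)\},$$
the Jacobian $\nabla_xf_t$ exists and is continuous near $\{\bar x_t\}\times Z_t$, and is constant on $\{\bar x_t\}\times Z_t$.

**H3)** At each stage of type II, the map $f_t(\bar x_t,\cdot)$ satisfies NA($d$) at $f_t(\bar x_t,\bar u_t)$.

Type I is the classical situation. At a stage of type II, constancy of the Jacobian is automatic if $Z_t=\{\bar u_t\}$.

As in [15], the proof is carried out for a more general program. Let $U=U_1\times\dots\times U_b$ be a product of arbitrary sets, and consider
$$\max F(x,u)\quad\text{subject to}\quad Q(x,u)\le0,\quad G(x,u)=0,\quad x\in\mathbb R^N,\ u\in U,\tag{P$'$}$$
where $Q$ has $s$ components and $G$ has $r$. We assume that
$$\Phi(x,u):=(-F,Q,G)(x,u)=\sum_{i=1}^b\Phi_i(x,u_i),$$
which is no restriction when $b=1$. We call the terms *blocks*. The superscript $E$ selects the last $r$ components. Put $C=\mathbb R^{1+s}_+\times\{0\}\subset\mathbb R^{1+s+r}$, and write $v\preceq w$ for $w-v\in C$.

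Let $(\bar x,\bar u)$ be feasible, and optimal among the feasible pairs with $x$ near $\bar x$. We assume throughout that each $\Phi_i(\cdot,\bar u_i)$ is differentiable at $\bar x$, with Jacobian $A_i$. Put
$$A=\sum_iA_i,\qquad d=r-\operatorname{rank}A^E,\qquad\Delta_i(x,u)=\Phi_i(x,u)-\Phi_i(\bar x,\bar u_i).$$

A *variation* of block $i$ consists of:

- a convex set $\Sigma\subset\mathbb R^\nu$ ($\nu\geq 0$) that contains $0$ and has nonempty interior;
- a linear map $B:\mathbb R^\nu\to\mathbb R^{1+s+r}$;
- a proper map $\pi$ of a metric space $\Gamma$ onto $\Sigma$;
- a map $\omega:V\times\Gamma\to U_i$, where $V$ is a neighborhood of $\bar x$.

We require that $\Phi_i^E(x,\omega(x,\gamma))$ be continuous on $V\times\Gamma$, and that
$$\Delta_i(x,\omega(x,\gamma))\preceq A_i(x-\bar x)+B\pi(\gamma)+o\big(|x-\bar x|+|\pi(\gamma)|\big)\tag{3}$$
uniformly as $|x-\bar x|+|\pi(\gamma)|\to0$. The variation *reaches* $u\in U_i$ if $\Delta_i(\bar x,u)$ lies in the closure of $\operatorname{cone}(B\Sigma)+C$.

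Variations in which $\pi$ is the identity are the classical ones [2], [15], [17]. Our only further hypothesis for P′ is:

**H′)** For every $i$ and every finite subset of $U_i$, there is a variation of block $i$ that reaches each member of the subset and whose map $\pi$ satisfies NA($d$) at $0$.

## II. Generalized Discrete Maximum Principle

We first exhibit two kinds of variation, which correspond to the two types of stage.

**Lemma 3:** (a) Suppose that $\Phi_i(x,U_i)+C$ is convex for all $x$ near $\bar x$. Suppose also that each $\Phi_i(\cdot,u)$ is continuous at $\bar x$ and each $\Phi_i^E(\cdot,u)$ is continuous near $\bar x$. Then every finite subset of $U_i$ is reached by a variation in which $\pi$ is the identity of a simplex.

(b) Let $U_i$ be a compact metric space, and let $\Phi_i$ be continuous in $(x,u)$ for $x$ near $\bar x$. Let $C_i\subset C$ be a closed convex cone for which $K=\Delta_i(\bar x,U_i)+C_i$ is convex. Put
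$$L(y)=\{u\in U_i:y-\Delta_i(\bar x,u)\in C_i\}\qquad(y\in K).$$
Suppose that $\nabla_x\Phi_i$ exists and is continuous near $\{\bar x\}\times L(0)$, and is constant on $\{\bar x\}\times L(0)$. Then every control is reached by one variation, for which $\Sigma=K$, $\Gamma=\{(y,u):y\in K,\ u\in L(y)\}$ and $\pi(y,u)=y$.

**Proof:** (a) Given $v_1,\dots,v_\nu\in U_i$, let $\Gamma=\Sigma=\{\theta\in\mathbb R^\nu_+:\sum\theta^l\le1\}$ and $B\theta=\sum\theta^l\Delta_i(\bar x,v_l)$. By convexity we can choose $\omega(x,\theta)$ with
$$\Delta_i(x,\omega(x,\theta))\preceq\Delta_i(x,\bar u_i)+\sum_l\theta^l\big[\Delta_i(x,v_l)-\Delta_i(x,\bar u_i)\big].$$
The $E$ components of the two sides are equal, and hence continuous. The right side is $A_i(x-\bar x)+B\theta+o(|x-\bar x|)+|\theta|\,o(1)$ as $x\to\bar x$. This gives (3).

(b) Identify the span of $K$ with $\mathbb R^\nu$, let $B$ be its inclusion, and put $\omega(x,(y,u))=u$. The map $\pi$ is proper because $\Gamma$ is closed in $K\times U_i$. By compactness, $L(y)$ lies in any given neighborhood of $L(0)$ when $y$ is small. Since $\bar u_i\in L(0)$, the constant value of the Jacobian is $A_i$. The mean value inequality therefore gives
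$$\Delta_i(x,u)=\Delta_i(\bar x,u)+A_i(x-\bar x)+o(|x-\bar x|)$$
uniformly for $u\in L(y)$ as $(x,y)\to(\bar x,0)$. Since $\Delta_i(\bar x,u)\preceq y$, (3) follows. ∎

Now fix one variation $(\Sigma_i,B_i,\pi_i,\omega_i)$ of each block. Let $\mathcal A$ consist of the index of the objective in $\Phi$ and the indices of the inequalities active at $(\bar x,\bar u)$. For $z=(\xi,y_1,\dots,y_b)\in\mathbb R^N\times\prod\mathbb R^{\nu_i}$ put
$$\Lambda z=A\xi+\sum_iB_iy_i ,$$
and define the open set
$$\mathcal O=\{z:\ y_i\in\operatorname{int}\Sigma_i\text{ for all }i,\ \ (\Lambda z)^l<0\text{ for all }l\in\mathcal A\}.$$

**Lemma 4 (Linearization Lemma):** The set $\mathcal O$ contains no product $D=D_0\times D_1\times\dots\times D_b$ of compact convex sets such that

(i) $\Lambda^ED$ is a neighborhood of $0$ in $\mathbb R^r$, and

(ii) $\pi_i$ is eventually essential over $D_i$ for $i=1,\dots,b$.

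**Proof:** Suppose that $D$ is such a product. By (i), $\Lambda^ED$ contains a simplex $S$ that is a neighborhood of $0$. Choosing preimages of its vertices, we obtain an affine map $R:S\to D$ with $\Lambda^ER(v)=v$.

Let $\varepsilon$ be the reciprocal of a large integer, and put
$$\Gamma_\varepsilon=D_0\times\prod_i\pi_i^{-1}(\varepsilon D_i),\qquad\Pi(\xi,\gamma)=\big(\xi,\ \pi_1(\gamma_1)/\varepsilon,\ \dots,\ \pi_b(\gamma_b)/\varepsilon\big).$$
By Lemma 1(a), $\Pi:\Gamma_\varepsilon\to D$ is essential. To $(\xi,\gamma)\in\Gamma_\varepsilon$ associate $x=\bar x+\varepsilon\xi$ and $u_i=\omega_i(x,\gamma_i)$. Summing (3) over the blocks gives
$$\Phi(x,u)\preceq\Phi(\bar x,\bar u)+\varepsilon(\Lambda\Pi+\rho_\varepsilon),\tag{4}$$
where $\sup_{\Gamma_\varepsilon}|\rho_\varepsilon|\to0$ as $\varepsilon\to0$. The $E$ components of (4) read
$$G(x,u)=\varepsilon(\Lambda^E\Pi+\rho^E_\varepsilon).$$
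In particular $\rho_\varepsilon^E$ is continuous. For small $\varepsilon$ the values of $-\rho_\varepsilon^E$ lie in $S$, and Lemma 1(b) gives a point of $\Gamma_\varepsilon$ at which $\Pi=R(-\rho^E_\varepsilon)$. At that point $G(x,u)=0$.

For $l\in\mathcal A$, the function $(\Lambda z)^l$ has a negative maximum on $D$. So for small $\varepsilon$, (4) shows that $F(x,u)>F(\bar x,\bar u)$ and that the active inequalities hold. The other components of $Q$ increase by at most $O(\varepsilon)$ and remain negative. This contradicts optimality. ∎

**Theorem 1 (Generalized Discrete Maximum Principle):** Let $(\bar x,\bar u)$ solve P′ in the setting of Section I, and assume H′. Then there are $\beta_0\ge0$, $\mu\in\mathbb R^s_+$ and $\sigma\in\mathbb R^r$, not all zero, such that $\mathcal L=\beta_0F-\mu Q-\sigma G$ satisfies

(a) $\nabla_x\mathcal L(\bar x,\bar u)=0$;

(b) $\mu Q(\bar x,\bar u)=0$;

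(c) $\mathcal L(\bar x,\bar u)\ge\mathcal L(\bar x,u)$ for all $u\in U$.

**Proof:** Let $\mathcal M$ be the compact set of unit vectors $\lambda=(\beta_0,\mu,\sigma)$ that have the required signs and satisfy (a) and (b). We need a $\lambda\in\mathcal M$ with $\lambda\Delta_i(\bar x,u)\ge0$ for all $i$ and all $u\in U_i$. By compactness it is enough to treat finitely many controls from each block. Choose variations that reach them, as in H′. It then suffices to find $\lambda\in\mathcal M$ that is nonnegative on every $B_i\Sigma_i$. Suppose that there is none.

Let $C'=\{c:\ c^l\ge0\text{ for }l\in\mathcal A,\ c^E=0\}$. No nonzero linear functional is nonnegative on the convex cone
$$A\mathbb R^N+\sum_i\operatorname{cone}(B_i\Sigma_i)+C',$$
so this cone is the whole space. In particular $\Lambda^E$ is onto. Take $y_i'\in\operatorname{int}\Sigma_i$, let $e=(1,\dots,1;0)\in C$, and write
$$-e-\sum_iB_iy_i'=A\xi+\sum_iB_iy_i''+c,\qquad y_i''\in\operatorname{cone}\Sigma_i,\quad c\in C'.$$
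The vector $z=(\xi,y_1'+y_1'',\dots,y_b'+y_b'')$ satisfies $\Lambda z=-e-c$. Since $\Sigma_i$ is convex and contains $0$, all small positive multiples of $y_i'+y_i''$ lie in $\operatorname{int}\Sigma_i$. We have shown:
$$\Lambda^E\text{ is onto, and there is a point }z^*=(\xi^*,y_1^*,\dots,y_b^*)\in\mathcal O\cap\ker\Lambda^E.\tag{5}$$

The range of $A^E$ has codimension $d$. Hence there are subspaces $Y_i\subset\mathbb R^{\nu_i}$ with $\sum\dim Y_i=d$ such that $\Lambda^E$ maps $\mathbb R^N\times\prod Y_i$ onto $\mathbb R^r$. Let $D_0$ be a small closed ball about $\xi^*$, and let $D_i$ be a small closed ball about $y_i^*$ in $y_i^*+Y_i$. Their product lies in $\mathcal O$ and satisfies (i) of Lemma 4.

Both properties persist when each $D_i$ is translated by a small vector $w_i\in Y_i^\perp$. Since $\dim Y_i\le d$, Remark 1 allows us to choose the $w_i$ so that (ii) holds as well. This contradicts Lemma 4. ∎

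**Remark 2:** The hypotheses of Theorems 1 and 1A of [15] imply those of Lemma 3(a) with $b=1$, so both theorems follow from Theorem 1. The constraint qualification H5 imposed in [15] excludes $(\beta_0,\sigma)=0$ by (a) and (b), which gives the form of nontriviality stated there.

**Remark 3:** Lemma 3(b) with $C_i=C$ covers objectives and constraints that depend on the control. It requires directional convexity at the single state $\bar x$. Hypothesis H′ then holds as soon as the sets $L(y)$ satisfy (2) with $k=d$.

**Corollary 1.1 (Discrete maximum principle):** If a solution of P satisfies H1–H3, then the discrete maximum principle holds.

**Proof:** Put $x=(x_0,\dots,x_T)$, $F=g_0(x_T)$, $Q=(q_t(x_t))_t$ and
$$G=\big(h(x_0),\ (x_{t+1}-x_t-f_t(x_t,u_t))_{t<T},\ -g(x_T)\big).$$
Use one block for each dynamic equation, and one more block, with a one-point control set, for everything else. Write $\sigma=(\alpha,p_1,\dots,p_T,\beta)$ and $p_0=\alpha\nabla h(\bar x_0)$.

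Then (a) is the same as 2) and 3). In particular, the space $\{\sigma:\sigma A^E=0\}$ is isomorphic to $\mathcal P$, and the two definitions of $d$ agree. Lemma 3(a) applies to the control-free block and to the stages of type I. Lemma 3(b), with $C_i=\{0\}$, applies to the stages of type II, and there the sets $L(y)$ are the level sets of $f_t(\bar x_t,\cdot)$. Thus H3 gives H′.

Now apply Theorem 1. Each term $\mu_tq_t(\bar x_t)$ is nonpositive, so (b) gives 4). Changing one control at a time in (c) gives 1). ∎

## III. An Extension

Hypothesis H3 asks every stage of type II to be able to correct $d$ equations. For semialgebraic data, a stage need only answer for the directions that the other stages cannot supply.

Below, *definable* means definable in a fixed o-minimal expansion of the real field; semialgebraic sets and maps are the basic example. We use two facts from [5, Chapters 4 and 9].

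- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$. If $X$ is definable and nonempty, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- (Hardt triviality.) Let $\varphi:X\to Y$ be continuous and definable, and let $X_0\subset X$ be definable. Then $Y$ has a finite definable partition such that, over each piece, the pair $(X,X_0)$ is homeomorphic to the product of the piece with a fixed pair, and $\varphi$ corresponds to the projection.

**Lemma 5:** Let $\pi:\Gamma\to\Sigma\subset\mathbb R^\nu$ be the map of a variation. Suppose that it is definable and satisfies NA($\kappa$) at $0$. Let $S\subset\mathbb R^\nu$ be a subspace of codimension at most $\kappa$, and let $J\subset S$ and $J'\subset S^\perp$ be closed balls with $J\times J'\subset\operatorname{int}\Sigma$. Then every point of some dense open subset of $\operatorname{ri}J$ is the center of a closed ball $J''\subset J$ of $S$ such that $\pi$ is eventually essential over $J''\times J'$.

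**Proof:** Let
$$X=\{(\varepsilon,\gamma):0<\varepsilon\le1,\ \pi(\gamma)\in\varepsilon(J\times J')\}.$$
On $X$ write $\pi(\gamma)/\varepsilon=(\varphi,\varphi')$, and let $X_0$ be the subset where $\varphi'\in\partial J'$. Apply Hardt triviality to $(\varepsilon,\varphi):X\to(0,1]\times J$. Let $\Theta$ be the part in $\{\varepsilon>0\}$ of the union of the boundaries, in $\mathbb R\times S$, of the pieces. Then $\dim\Theta\le\dim S$. The closed set
$$\Theta_0=\{y\in S:(0,y)\in\operatorname{cl}\Theta\}$$
therefore has dimension less than $\dim S$, and is nowhere dense in $S$.

Let $y\in\operatorname{ri}J\setminus\Theta_0$. For a small ball $J''$ about $y$ and a small $\varepsilon_0>0$, the connected set $(0,\varepsilon_0]\times J''$ misses $\Theta$, and so lies in one piece. By Remark 1 there is a $y_1\in J''$ such that $\pi$ is eventually essential over $\{y_1\}\times J'$.

Fix $\varepsilon=1/l$ with $l$ large, and let $(X',X_0')$ be the fibre of $(X,X_0)$ over $(\varepsilon,y_1)$. The part of $(X,X_0)$ over $\{\varepsilon\}\times J''$ may be identified with $J''\times(X',X_0')$ in such a way that $\varphi$ is the first projection. Let $e'$ and $e''$ generate the top cohomology of $(J',\partial J')$ and $(J'',\partial J'')$.

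By the choice of $y_1$, the class $\varphi'^*e'$ restricts to a nonzero class $c$ on $(X',X'_0)$. Since $J''$ is contractible, $\varphi'^*e'=1\times c$. Hence
$$(\varphi,\varphi')^*(e''\times e')=\varphi^*e''\smile\varphi'^*e'=e''\times c,$$
which is nonzero by the Künneth formula. So $\pi$ is essential over $\varepsilon(J''\times J')$. ∎

For problem P′, let $W_i$ be the span of $\Delta_i^E(\bar x,U_i)$, and put
$$\kappa_i=r-\dim\Big(A^E\mathbb R^N+\sum_{l\ne i}W_l\Big)\le d .$$

**Theorem 1A:** Theorem 1 remains true if in H′ each variation of block $i$ is required only to satisfy one of the following: either $\pi$ satisfies NA($d$) at $0$, or $\pi$ is definable and satisfies NA($\kappa_i$) at $0$.

**Proof:** Proceed as in Theorem 1, but first enlarge the finite sets of controls so that the vectors $\Delta_i^E(\bar x,u)$ span $W_i$. The range of $B_i^E$ then contains $W_i$. If there is no multiplier, we again obtain (5).

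Let $\mathcal N=\ker\Lambda^E$, and let $S_i$ be the projection of $\mathcal N$ on $\mathbb R^{\nu_i}$. Then $S_i$ is the preimage under $B_i^E$ of $A^E\mathbb R^N+\sum_{l\neq i}B_l^E\mathbb R^{\nu_l}$, so its codimension is at most $\kappa_i$.

Let $I$ be the set of blocks for which the second alternative is used. Choose a product neighborhood of $z^*$ inside $\mathcal O$ whose factor for $i\in I$ is $J_i\times J_i'$, where $J_i$ is a closed ball of $S_i$ about $y_i^*$ and $J_i'$ is a closed ball of $S_i^\perp$ about $0$.

The projections $\mathcal N\to S_i$ are open, and a finite intersection of dense open sets is dense. So we can move $z^*$ slightly within $\mathcal N$, staying in the interior of this neighborhood, until each $y_i^*$ with $i\in I$ lies in the dense open set of Lemma 5. For these blocks take $D_i=J_i''\times J_i'$. This is a neighborhood of $y_i^*$ over which $\pi_i$ is eventually essential.

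Choose $D_0$ and the remaining $D_i$ as in the proof of Theorem 1, starting from the new $z^*$ and staying inside the same product neighborhood. For $i\in I$ the set $D_i$ contains a ball about $y_i^*$ in $y_i^*+Y_i$, so (i) of Lemma 4 holds as before. The resulting product contradicts Lemma 4. ∎

For problem P, $\kappa_t$ is the dimension of the space of elements of $\mathcal P$ for which $p_{\tau+1}f_\tau(\bar x_\tau,\cdot)$ is constant on $\Omega_\tau$ for every $\tau\ne t$. Thus $\kappa_t=0$ says that the linearized system, with inputs in the spans of the velocity differences, can meet arbitrary values of the linearized endpoint equations without using stage $t$. The proof of Corollary 1.1 now gives:

**Corollary 1.2:** In Corollary 1.1, NA($d$) may be replaced by NA($\kappa_t$) at every stage of type II for which $\Omega_t$ and $f_t(\bar x_t,\cdot)$ are definable. In particular, if all stages of type II are definable and have $\kappa_t=0$, then H1 and H2 alone imply the discrete maximum principle.

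**Remark 4:** If a nonzero element of $\mathcal P$ makes the Hamiltonians of all stages constant, then it already satisfies the maximum principle. Otherwise the spaces that define the $\kappa_t$ are linearly independent, since an element of one of them that lies in the sum of the others makes every Hamiltonian constant. In that case $\sum_t\kappa_t\le d$. For definable velocity maps, a condition on level sets is therefore needed at no more than $d$ stages, whatever the horizon.

## IV. A Sharpness Property

We now show that the conditions used above are not artifacts of the proof. In all three examples $h(x_0)=x_0$, the first coordinate of the state is $\xi$, and
$$f_0(x,u)=(u,0,\dots,0),\qquad\Omega_0=[0,1].$$
The later stages leave $\xi$ unchanged, and the optimal trajectory is identically zero. The objective and the remaining state constraints are linear and involve only the terminal state.

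**Theorem 2:** Let $0\le j<d$ be integers. There is a problem P with polynomial data, compact semialgebraic control sets, $T=2$ and $\dim\mathcal P=\kappa_1=d$, and a solution of it, with the following properties. Hypotheses H1 and H2 hold. Hypothesis H3 holds except that the set in (2) for the one degree $j$ has finite measure instead of measure zero. The discrete maximum principle fails.

**Proof:** Let $k=j+1$, and let the state be $(\xi,\eta,\zeta,\zeta')\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^{d-k}$. Let $\Omega_1$ consist of the points $(a,v,w,v')\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{d-k}$ with
$$|a|,\,|v|,\,|v'|\le1,\qquad|w|=|a|,\qquad vw=|v|\,|w|,$$
and let
$$f_1=(0,\ a,\ v+\xi w,\ v').$$
Maximize the terminal value of $\xi$ subject to the terminal constraints $\zeta=0$, $\zeta'=0$ and $\xi-\eta\le0$.

For $\xi\ge0$ we have $|v+\xi w|=|v|+\xi|a|$. A feasible process thus has $\xi a=0$ and $0\le\xi\le a$, which gives $\xi=0$. So the zero controls are optimal.

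Stage 0 is of type I. At $\xi=0$ the velocity set of stage 1 is a product of balls, of dimension $\nu=d+1$, and $Z_1=\{0\}$. So stage 1 is of type II. Its level sets are points, except where $v=0$ and $a\ne0$; there they are spheres of dimension $j$. The exceptional velocities form a bounded subset of a flat of dimension $d-j=\nu-j-1$. The elements of $\mathcal P$ have $p_0=p_1=p_2=(0,0,\beta)$ with $\beta\in\mathbb R^d$, so $\dim\mathcal P=\kappa_1=d$.

Finally, 2) and 3) give $p_0=p_1=p_2=(\beta_0-\mu,\ \mu,\ \beta)$. Maximization at stage 1 forces $\mu=0$ and $\beta=0$. Maximization at stage 0 then forces $\beta_0=0$. All multipliers vanish. ∎

**Remark 5:** Take these dynamics with $k=d\ge2$. The velocity set of stage 1 is nonconvex for every $\xi>0$: for a unit vector $w$ it contains $(0,1,\pm\xi w)$ but not their midpoint. The velocity map at $\xi=0$ satisfies NA($k-1$). By Corollary 1.1, the zero process satisfies the maximum principle whenever it is optimal for data that obey H1, with $x_0=0$ and fewer than $k$ terminal equations. By Theorem 2, this is false with $k$ linear equations. Hence this instance of Corollary 1.1 cannot be covered by any theorem that admits arbitrary linear terminal constraints and whose conditions on the dynamics do not depend on them.

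**Remark 6:** Constancy of the Jacobian on $Z_t$ cannot be dropped from H2, even if $d=0$ and all level sets are convex. Let the state be $(\xi,\eta,\zeta)\in\mathbb R^3$, let $T=2$, and put
$$\Omega_1=\{(a,c)\in[0,1]^2:ac=0\},\qquad f_1=(0,\ c\xi-a,\ c\xi-2a).$$
Maximize $\eta$ subject to $\zeta\le0$. If $a=0$ then $\eta=\zeta\le0$, and if $c=0$ then $\eta=-a\le0$. So $\bar u_0=0$, $\bar u_1=(0,1)$ is optimal. At $\xi=0$ the velocity set is a segment.

Here $p_2=(0,\beta_0,-\mu)$ and $p_1=(\beta_0-\mu,\beta_0,-\mu)$. Maximization at the two stages gives $2\mu\le\beta_0\le\mu$, so all multipliers vanish.

**Remark 7:** Definability cannot be dropped from Corollary 1.2. Let the state be $(\xi,\eta^1,\eta^2)$, and let $T=3$, $c_1=1$, $c_2=\sqrt2$. For $t=1,2$, let $\Omega_t$ consist of $(0,0)$ and all points $\pm(v,w)$ such that
$$\frac{c_t}{l+1}\le v\le\frac{c_t}{l},\qquad v+w=\frac{c_t}{l}\qquad\text{for some integer }l\ge1 .$$
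This set is compact, and on it $vw\ge0$ and $|w|\le2v^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Stage $t$ adds $v+\chi(\xi/|v|)w$ to $\eta^t$, this being $0$ when $v=0$, and changes nothing else.

The bound on $w$ makes $f_t$ and $\nabla_xf_t$ continuous. At $\xi=0$ the velocity set is a segment, and $Z_t=\{(0,0)\}$. Maximize $\xi$ subject to
$$\eta^1+\eta^2=0,\qquad\xi/2-\eta^1\le0,\qquad\eta^1-\xi\le0 .$$
A feasible process with $\xi>0$ would have $0<|v|\le|\eta^t|\le\xi$ at both stages, and hence $\chi=1$. Then $\eta^1=1/l$ and $\eta^2=-\sqrt2/l'$ for positive integers $l$ and $l'$, which is impossible. So the zero controls are optimal.

Hypotheses H1 and H2 hold, $d=1$, and every $\kappa_t$ is $0$. The adjoint vector is constant and equal to
$$(\beta_0-\mu^1/2+\mu^2,\ \ \beta+\mu^1-\mu^2,\ \ \beta).$$
Maximization at stages 2, 1 and 0 gives in turn $\beta=0$, $\mu^1=\mu^2$ and $\beta_0+\mu^1/2\le0$. Again all multipliers vanish.
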